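# Bit Centering without Convexity: A Sharp Threshold between Dimension-Free and Exponential Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Epoch-SGD (QESGD) confines each epoch to a grid of radius $\|\nabla f\|/\mu$. Its stated hypothesis, $\|\nabla f(w)-\nabla f(w')\|\ge\mu\|w-w'\|$, justifies this radius but does not imply the convexity used in its proof. We ask when the inequality alone suffices for finding a stationary point $w^*$ of an $L$-smooth function on $\mathbb R^d$. Let $\kappa=L/\mu$ and $\Delta=\|\nabla f(w_0)\|/\mu$. Suppose that the inequality holds on the nonempty ellipsoid $\|w-w_0\|+\|w-w^*\|\le\theta\Delta$. There is a sharp threshold at $\theta=1$.

For each fixed $\theta>1$, we reduce the gradient norm by a factor $\epsilon$ with $O(\kappa^2\log(1/\epsilon))$ gradients, in any dimension and without Hessian continuity. With bounded gradient noise and one exact initial gradient, a fixed bit width gives squared error $O(1/N)$ from $N$ samples.

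For each fixed $\theta<1$, all $d\ge3$ and all large $\kappa$, a reduction by the factor $(1-\theta)/2$ takes $\kappa^{\Theta(d)}$ queries, even with randomization and any local oracle. The hard functions have a unique, nondegenerate stationary point, and the centering radius bounds the distance to it everywhere.

## 1 Introduction

Training a model usually means driving to zero the gradient of an average
$$f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad w\in\mathbb R^d. \tag{1}$$
In distributed stochastic gradient descent (SGD), a server broadcasts $w$ and workers return mini-batch gradients. Quantization shortens these messages. It can be applied to the gradients (Alistarh et al., 2017) or to the parameter.

For the parameter, De Sa et al. (2018) introduced *bit centering*, which quantizes only the offset from a periodically updated anchor. The range of the grid comes from the error bound
$$\|w-w^*\|\le\|\nabla f(w)\|/\mu. \tag{2}$$
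Zhao, Gao and Li (2019) combined this idea with Epoch-SGD to obtain QESGD. Their guarantee is an error of $O(1/t)$ after $t$ epochs. This is $O(N^{-1/2})$ in the number $N$ of samples, and the bit width grows with $t$.

What Zhao et al. call strong convexity is defined there by the inequality
$$\|\nabla f(w)-\nabla f(w')\|\ge\mu\|w-w'\|. \tag{3}$$
We call (3) *expansion*. It implies (2), so bit centering remains meaningful. But it also holds for the saddle $f(x,y)=xy$ with $\mu=1$, where gradient descent diverges from almost every start. Their analysis further assumes bounded gradients, which is compatible with (3) only on a bounded region. This raises two questions. Can any method reach the stationary point efficiently under (3) alone? If so, on which region must (3) hold?

The closest positive result is due to Abernethy, Lai and Wibisono (2021). They show that descent on $\frac12\|\nabla f\|^2$ converges linearly when the Hessian is uniformly invertible. Their iteration count depends on the Lipschitz constant of the Hessian, so it gives no bound in terms of $L$ and $\mu$ alone. If $w^*$ is a global minimizer, then (2) and smoothness imply the Polyak–Łojasiewicz inequality, and gradient descent suffices (Karimi, Nutini and Schmidt, 2016). Exponential query lower bounds are known for Brouwer fixed points (Hirsch, Papadimitriou and Vavasis, 1989) and for constrained min-max problems (Daskalakis, Skoulakis and Zampetakis, 2021). Those bounds do not concern unconstrained gradient fields satisfying (2) or (3).

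In this paper we answer both questions. Let $\kappa=L/\mu$, let $\Delta=\|\nabla f(w_0)\|/\mu$ be the initial centering radius, and let
$$E_\theta=\{w:\ \|w-w_0\|+\|w-w^*\|\le\theta\Delta\}.$$
Assume that $f$ is $L$-smooth and that $E_\theta$ is nonempty.

- **Expansion on $E_\theta$ suffices for $\theta>1$.** A method that we call Paired Epoch-SGD (PESGD) converges at a dimension-free linear rate (Theorem 2). With bounded noise and one exact initial gradient, it attains squared error $O(1/N)$ at a bit width independent of $N$ (Corollary 3).
- **Expansion on $E_\theta$ does not suffice for $\theta<1$.** For $d\ge3$ and large $\kappa$, reducing the gradient norm by the factor $(1-\theta)/2$ takes $\kappa^{\Theta(d)}$ queries, even if (2) holds on all of $\mathbb R^d$ (Theorem 8).
- **A nearby solution does not help.** For a large constant $\kappa$, the problem remains exponential in $d$ when (3) holds on a ball around $w_0$ whose radius is any prescribed multiple of $\|w_0-w^*\|$. As that multiple grows, the critical radius tends to $\Delta/2$ (Corollary 9).

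For $\theta>1$ we do not determine the optimal power of $\kappa$. Our bound is quadratic, while high-dimensional quadratic objectives require only the first power (see Nemirovsky, 1992).

## 2 Preliminary

Norms are Euclidean. Algorithms know $L$, $\mu$, $\theta$ and a starting point $w_0$ with $\nabla f(w_0)\ne0$.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2($\theta$).** There is a point $w^*$ with $\nabla f(w^*)=0$ and $\|w_0-w^*\|\le\theta\Delta$, and (3) holds for all $w,w'\in E_\theta$.

**Assumption 3.** For a known $G$, we have $\|\nabla f_i(w)-\nabla f(w)\|\le G$ for all $i$ and $w$.

Zhao et al. impose (3) on each $f_i$. We impose it on $f$, because it does not survive averaging (take $f_2=-f_1$). Our lower bounds use $n=1$, where the two versions agree. Assumption 3 is needed only in Corollary 3.

If (3) holds on all of $\mathbb R^d$, then the image of $\nabla f$ is closed, and it is open by invariance of domain. In that case $w^*$ exists, and Assumption 2($\theta$) holds for every $\theta\ge1$.

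An oracle is *local* if it gives the same answer at $w$ for any two functions that agree near $w$. Such an oracle may return the value and every derivative that exists.

### 2.1 Quantization

We use the uniform quantizer $Q_{\delta,b}$ of QESGD. It rounds each coordinate to an adjacent point of $\delta\{-2^{b-1},\dots,2^{b-1}-1\}$ and clips values outside this range. We need only the following property, which holds for any rounding rule:
$$\|z\|\le(2^{b-1}-1)\delta\quad\Longrightarrow\quad\|Q_{\delta,b}(z)-z\|\le\delta\sqrt d. \tag{4}$$

### 2.2 Gradient Differences and Motivation

Under Assumption 1, the function $\|\nabla f\|^2$ need not be differentiable. In contrast, $w\mapsto f(w+u)-f(w)$ is $2L$-smooth for every fixed $u$. By (3), its gradient has norm at least $\mu\|u\|$. When $u\approx\eta\nabla f(w)$, its value is close to $\eta\|\nabla f(w)\|^2$. We therefore descend on this difference while letting $u$ track the gradient.

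Merit functions of this kind appear in Raghunathan, Cherian and Jha (2019). Pairing an ascent step with a descent step to imitate a second-order method appears in Shugart and Altschuler (2025). Our analysis needs no continuity of the Hessian, and it bounds the path length with a constant arbitrarily close to one.

## 3 PESGD

Fix $\theta>1$ and put
$$\alpha=\min\Big\{\frac1{50},\frac{\theta-1}{15}\Big\},\qquad\eta=\frac\alpha L.$$
The server keeps a pair $(w_k,a_k)$, and we write $u_k=a_k-w_k$. It starts from $a_0=w_0+\eta\nabla f(w_0)$. Given gradient estimates $\widehat\nabla$, it updates
$$a_{k+1}=w_k+\eta\widehat\nabla(w_k),\qquad w_{k+1}=a_{k+1}-\eta\widehat\nabla(a_k). \tag{5}$$
The descent step uses the old point $a_k$.

> **Algorithm 1 (PESGD).** Set $k=0$ and $a_0=w_0+\eta\nabla f(w_0)$. For $t=0,1,2,\dots$:
>
> 1. Set $U_t=\|u_k\|$. If $U_t\le\epsilon U_0/2$, return $w_k$.
> 2. Broadcast the anchor $\bar w_t=w_k$ and the scale $\delta_t=\alpha U_t/(4\kappa\sqrt d)$.
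> 3. While $\|u_k\|>U_t/2$:
>    - for each $z\in\{w_k,a_k\}$, broadcast $Q_{\delta_t,b}(z-\bar w_t)$;
>    - let $\widehat\nabla(z)$ be the mean of $M_t$ independent stochastic gradients at $\bar w_t+Q_{\delta_t,b}(z-\bar w_t)$;
>    - apply (5) and increase $k$ by one.

Unlike in QESGD, the server's own iterates stay in full precision. The next section specifies $b$ and $M_t$.

## 4 Convergence analysis

We first study one step of (5), dropping the index $k$ and marking updated quantities by $+$. Define
$$r=\eta\nabla f(a)-u,\qquad s=\eta\big(\nabla f(a)-\nabla f(w)\big),\qquad V=\eta\big(f(a)-f(w)\big)-\tfrac12\|u\|^2+\|r\|^2.$$
Then $\eta\nabla f(a)=u+r$ and $\eta\nabla f(w)=u+r-s$. Smoothness gives $\|s\|\le\alpha\|u\|$ and
$$\big|\eta(f(a)-f(w))-\langle u+r,u\rangle\big|\le\tfrac\alpha2\|u\|^2.$$

Call the pair *balanced* if $u\neq0$ and $\|r\|\le\alpha\|u\|$. A balanced pair has $|2V-\|u\|^2|\le4\alpha\|u\|^2$. With $\Lambda=\sqrt{2V}$, it therefore satisfies
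$$(1-3\alpha)\|u\|\le\Lambda\le(1+2\alpha)\|u\|,\qquad\eta\|\nabla f(w)\|\le(1+2\alpha)\|u\|. \tag{6}$$

**Lemma 1.** *Let Assumption 1 hold. Suppose that $(w,a)$ is balanced, that (3) holds for this pair, and that both gradient estimates have error at most $\alpha\mu\|u\|$. Then $(w^+,a^+)$ is balanced, and*
$$\Lambda^+\le\Big(1-\frac{\alpha^2}{2\kappa^2}\Big)\Lambda,\qquad\|w^+-w\|\le\frac{\Lambda-\Lambda^+}{(1-8\alpha)\eta\mu}. \tag{7}$$
*Moreover, $w^+$ and $a^+$ are within $1.05\|u\|$ of $w$.*

**Proof.** Let $e_1$ and $e_2$ be $\eta$ times the errors at $w$ and $a$. By (3), $\|s\|\ge\eta\mu\|u\|$, so $\|e_i\|\le\alpha\|s\|$. The update gives
$$p:=a^+-a=r-s+e_1,\qquad q:=w^+-w=-s+e_1-e_2,\qquad u^+=u+r+e_2.$$
The last claim follows from these identities. Since $r^+=\eta(\nabla f(a^+)-\nabla f(a))-e_2$, we have
$$\|r^+\|\le\alpha(\|r\|+2.02\|s\|)\le3.02\,\alpha^2\|u\|.$$
Also $\|u^+\|\ge(1-\alpha-\alpha^2)\|u\|$, so the new pair is balanced.

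Apply smoothness at $a$ and at $w$, and use $p-q=r+e_2$:
$$
\begin{aligned}
V^+-V&\le\langle u+r,p\rangle-\langle u+r-s,q\rangle+\tfrac\alpha2(\|p\|^2+\|q\|^2)\\
&\qquad-\langle u,r+e_2\rangle-\tfrac12\|r+e_2\|^2+\|r^+\|^2-\|r\|^2\\
&=-\tfrac12\|r\|^2-\tfrac12\|e_2\|^2+\langle s,q\rangle+\tfrac\alpha2(\|p\|^2+\|q\|^2)+\|r^+\|^2.
\end{aligned}
$$
Because $\alpha\le1/50$, the last three terms satisfy
$$
\begin{aligned}
\langle s,q\rangle&\le-(1-2\alpha)\|s\|^2,\\
\tfrac\alpha2(\|p\|^2+\|q\|^2)&\le\alpha(\|r\|^2+1.6\|s\|^2),\\
\|r^+\|^2&\le\alpha(0.04\|r\|^2+0.2\|s\|^2).
\end{aligned}
$$
Hence $V-V^+\ge(1-4\alpha)\|s\|^2$. By (6),
$$\Lambda-\Lambda^+\ge\frac{V-V^+}{\Lambda}\ge\frac{1-4\alpha}{1+2\alpha}\,\eta\mu\|s\|.$$
Finally, $(1+2\alpha)\|s\|\ge\max\{\|q\|,\eta\mu\Lambda\}$ and $(1-4\alpha)/(1+2\alpha)^2\ge1-8\alpha\ge1/2$. Since $\eta\mu=\alpha/\kappa$, both parts of (7) follow. ∎

Summing the second part of (7) gives a Łojasiewicz-type bound on the path length. This bound keeps the iterates inside $E_\theta$.

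**Theorem 2.** *Let Assumptions 1 and 2($\theta$) hold with $\theta>1$. Suppose that at every step $j<k$ of (5), the gradient errors are at most $\alpha\mu\|u_j\|$. Then*
$$\mu\|w_k-w^*\|\le\|\nabla f(w_k)\|\le2\exp\Big(-\frac{\alpha^2k}{2\kappa^2}\Big)\|\nabla f(w_0)\|.$$

**Proof.** We show by induction that every pair is balanced and lies in $E_\theta$. Both $w_0$ and $w^*$ lie in $E_\theta$, so $\|w_0-w^*\|\le\Delta$. We have $\|u_0\|=\eta\mu\Delta\le\alpha\Delta$, which puts $a_0$ in $E_\theta$. Since $r_0=s_0$, the initial pair is balanced.

Suppose that the claim holds through index $j<k$. Summing (7) bounds the distance from $w_0$, while (3) and (6) bound the distance to $w^*$:
$$\|w_j-w_0\|\le\frac{\Lambda_0-\Lambda_j}{(1-8\alpha)\eta\mu},\qquad\|w_j-w^*\|\le\frac{(1+2\alpha)\Lambda_j}{(1-3\alpha)\eta\mu}\le\frac{\Lambda_j}{(1-8\alpha)\eta\mu}.$$
Their sum is at most $\frac{1+2\alpha}{1-8\alpha}\Delta\le(1+12\alpha)\Delta$.

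By (6) and (7), $\|u_j\|\le1.11\|u_0\|$. Lemma 1 then shows that the next pair is balanced and lies within $1.2\alpha\Delta$ of $w_j$. So it lies in $E_{1+15\alpha}\subseteq E_\theta$, which completes the induction.

The stated bound now follows from (3), (6) and (7), using $(1+2\alpha)^2/(1-3\alpha)<2$. ∎

We can now choose the remaining parameters.

**Corollary 3.** *Let Assumptions 1, 2($\theta$) and 3 hold with $\theta>1$, and let $\epsilon,\gamma\in(0,1)$. Put $K=2\kappa^2/\alpha^2$ and run Algorithm 1 with*
$$b=\Big\lceil\log_2\frac{18\kappa^2\sqrt d}{\alpha^2}\Big\rceil,\qquad M_t=1+\Big\lfloor\frac{32G^2\ln(4K/\gamma_t)}{(\alpha\mu U_t)^2}\Big\rfloor,\qquad\gamma_t=\frac{\gamma\epsilon U_0}{4U_t}.$$
*With probability at least $1-\gamma$, it returns a point within $\epsilon\Delta$ of $w^*$ after at most $\lceil\log_2(2/\epsilon)\rceil$ epochs. Besides the exact gradient at $w_0$, it then uses*
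$$O\Big(\frac{\kappa^2}{\alpha^2}\log\frac2\epsilon+\frac{\kappa^4}{\alpha^6}\cdot\frac{G^2\log(K/\gamma)}{\mu^2(\epsilon\Delta)^2}\Big)$$
*stochastic gradients.*

**Proof.** Call a mini-batch in epoch $t$ *bad* if its sampling error exceeds $\alpha\mu U_t/4$. We check by induction that the error condition of Theorem 2 holds until the first bad mini-batch.

If it has held so far, then (6) and (7) give $\|w_k-\bar w_t\|\le1.24\kappa U_t/\alpha$ and $\|u_k\|\le1.11U_t$. Both offsets thus have norm at most $2\kappa U_t/\alpha\le(2^{b-1}-1)\delta_t$. By (4), quantization changes $\nabla f$ by at most $L\delta_t\sqrt d=\alpha\mu U_t/4$. The total error is at most $\alpha\mu U_t/2<\alpha\mu\|u_k\|$, as required.

After $j$ steps of epoch $t$ we have $\|u\|\le1.11e^{-j/K}U_t$, so the epoch has at most $K$ steps. Also $U_{t+1}\le U_t/2$, which bounds the number of epochs.

The mean of $M$ independent centered vectors of norm at most $G$ has norm greater than $\zeta$ with probability at most $2e^{-M\zeta^2/(2G^2)}$ (Pinelis, 1994). Given the past, a mini-batch is therefore bad with probability at most $\gamma_t/(2K)$. Every executed epoch has $U_t>\epsilon U_0/2$, so $\sum_t\gamma_t\le\gamma$ on every run. Thus some mini-batch is bad with probability at most $\gamma$.

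Counted backward from the last epoch, the values $U_t$ grow at least geometrically. Summing $2KM_t$ and substituting $U_0=\alpha\Delta/\kappa$ gives the sample bound. ∎

Compared with QESGD, convexity is gone, the rate in $N$ is faster, and the bit width does not grow. The dependence on $\kappa$ is worse.

## 5 Lower bounds

The hard function has a valley along the last coordinate axis, in which the gradient norm decreases at exactly the rate $\mu$. Its stationary point lies in a cone beside the valley. Inside the region where (3) is required, the cone widens as if to meet the valley. Just outside that region, it bends away. The location of the cone is then invisible from outside it.

### 5.1 The construction

Let $d\ge3$ and write $w=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Fix $c\in(0,1/2]$ and $\beta\in(0,1)$, and set
$$A=2+c,\qquad g=2+2c,\qquad B=\frac{28}{c\beta^2},\qquad\sigma=\frac6{c\beta}.$$

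Let $m$ be the $C^1$ function that equals $1$ for $y\le(1-c)\beta$, equals $y/\beta$ for $y\ge(1+c)\beta$, and has $m''=1/(2c\beta^2)$ in between. Then
$$0\le m'\le1/\beta,\qquad m(y)\ge\max\{1,y/\beta\},\qquad m(y)\le2y/\beta\ \text{ for }y\ge\beta/2. \tag{8}$$

For $\xi\in\mathbb R^{d-1}$, write $\xi=\rho\omega$ with $\rho=\|\xi\|$ and $\|\omega\|=1$. Define $W(\xi,y)$ by the following table, in which $\nabla_\xi W=P\omega$ and $\partial_yW=-\lambda$.

| Region | $W$ | $P$ | $\lambda$ |
|---|---|---|---|
| exterior: $\rho\ge y$ | $0$ | $0$ | $0$ |
| shell: $y/2\le\rho\le y$ | $-\frac B2(y-\rho)^2$ | $B(y-\rho)$ | $B(y-\rho)$ |
| core: $\rho\le y/2$ | $\frac B2\rho^2-\frac B4y^2$ | $B\rho$ | $By/2$ |

Values and gradients agree on the common boundaries, so $W$ is $C^1$. For a unit vector $v\in\mathbb R^{d-1}$, define
$$h_v(x,y)=\frac A2\|x\|^2+\int_0^y\big(g\,m(\tau)-\tau\big)\,d\tau+W\big(x-m(y)v,\ y\big),\qquad f_v(x,y)=h_v(\sigma x,y).$$
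With $\xi=x-mv$, the gradient $(X,Y)$ of $h_v$ is
$$X=Ax+P\omega=Amv+(A\rho+P)\omega,\qquad Y=gm-y-\lambda-m'P\langle\omega,v\rangle. \tag{9}$$
At the corresponding point $(x/\sigma,y)$, the gradient of $f_v$ is $(\sigma X,Y)$.

Throughout this section $\mu=1$. Let $H$ be the half-space $\{y\le(1-c)\beta\}$, on which $m=1$.

**Lemma 4.** *The function $f_v$ is $6048\,c^{-3}\beta^{-4}$-smooth. It has a stationary point $w^*=(x^*,y^*)\in H$ with $0<y^*\le c\beta/4$ and $\|w^*\|<c\beta/2$. Near $w^*$ it is a nondegenerate quadratic with exactly one negative eigenvalue.*

**Proof.** In the core, $\nabla^2W=\operatorname{diag}(BI,-B/2)$. In the shell, the eigenvalues of $\nabla^2W$ are $-2B$, $0$ and $P/\rho\in[0,B]$. Hence $\nabla W$ is $2B$-Lipschitz.

The map $(x,y)\mapsto(\sigma x-m(y)v,y)$ has squared Jacobian norm at most $\sigma^2+\beta^{-2}+1\le2\sigma^2$. Where $m''\ne0$ we have $P\le By/2\le B\beta$, so $m''P\le B\sigma^2$. The terms of $f_v$ other than $W$ have Hessian norm at most $B\sigma^2$. Thus $\nabla f_v$ is locally Lipschitz, and almost everywhere its derivative has norm at most $6B\sigma^2=6048c^{-3}\beta^{-4}$.

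Take $\sigma x^*=Bv/(A+B)$ and $y^*=2g/(B+2)$. At this point
$$\rho=\frac A{A+B}<\frac g{B+2}=\frac{y^*}2,\qquad y^*\le\frac6B\le\frac{c\beta}4,\qquad\|x^*\|\le\frac{c\beta}6.$$
So it is interior to both the core and $H$. By (9) the gradient vanishes there, and the Hessian nearby is $\operatorname{diag}(\sigma^2(A+B)I,\,-1-B/2)$. ∎

A sharp threshold requires expansion with no loss in the constant. The next lemma provides this.

**Lemma 5.** *For all $w,w'\in H$, we have $\|\nabla f_v(w)-\nabla f_v(w')\|\ge\|w-w'\|$.*

**Proof.** We work with $h_v$, and write $[\cdot]$ for the difference of a quantity between two points of $H$. Put $z=\rho-P/B$. In each of the three regions,
$$z\ge0,\qquad0\le P\le\lambda,\qquad z(\lambda-P)=0,\qquad\lambda=\tfrac B2\max\{y-z,0\}.$$
The first three relations give $[P][z]\ge[\lambda][z]$. The fourth gives $[\lambda][y-z]\ge\frac2B[\lambda]^2$. Since $P,\rho\ge0$ and the $\omega$ are unit vectors, we also have $\langle[P\omega],[\xi]\rangle\ge[P][\rho]$. Therefore
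$$
\begin{aligned}
\langle[P\omega],[\xi]\rangle+[\lambda][y]&\ge2[\lambda][z]+\frac{[P]^2+2[\lambda]^2}B\\
&=2[\lambda][\rho]+\frac{([P]-[\lambda])^2+[\lambda]^2}B\ \ge\ 2[\lambda][\rho].
\end{aligned}
$$
On $H$ we have $[\xi]=[x]$ and $[Y]=-[y]-[\lambda]$. Using $|[\rho]|\le\|[x]\|$, we obtain
$$
\begin{aligned}
\langle[X],[x]\rangle+\tfrac12[Y]^2-\tfrac12[y]^2&\ge A\|[x]\|^2+2[\lambda][\rho]+\tfrac12[\lambda]^2\\
&\ge A\|[x]\|^2-2[\rho]^2\ \ge\ c\|[x]\|^2.
\end{aligned}
$$
Together with $2\langle[X],[x]\rangle\le\|[X]\|^2/c+c\|[x]\|^2$, this yields
$$\|[X]\|^2/c+[Y]^2\ge c\|[x]\|^2+[y]^2.$$
Since $\sigma^2\ge1/c$, it follows that $\sigma^2\|[X]\|^2+[Y]^2\ge\|[x]\|^2/\sigma^2+[y]^2$. This is the claim for $f_v$. ∎

The centering radius remains valid outside $H$ as well.

**Lemma 6.** *For all $w\in\mathbb R^d$, we have $\|\nabla f_v(w)\|\ge\|w-w^*\|$. In particular, $w^*$ is the only stationary point.*

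**Proof.** On $H$ this follows from Lemma 5. Otherwise write $w=(x/\sigma,y)$ with $y>(1-c)\beta\ge\beta/2$, and let $\nu=\|X\|$. By (9),
$$A\rho+P\le Am+\nu,\qquad(A\rho+P)\langle\omega,v\rangle=\langle X,v\rangle-Am\le\nu. \tag{10}$$
The second relation implies $P\langle\omega,v\rangle\le\nu$. We claim that
$$|Y|\ge(1+2c)y-3\nu/\beta. \tag{11}$$

In the shell, $\rho=y-P/B$, so (10) gives $(1-A/B)P\le A(m-y)+\nu$. Since $1-A/B\ge A/g\ge1/2$ and $m\ge y$, we get
$$\lambda=P\le g(m-y)+2\nu.$$
This bound also holds in the exterior, where $\lambda=0$. In both regions, (9) gives $Y\ge(g-1)y-(2+1/\beta)\nu$, which implies (11).

In the core, (8)–(10) and $A,g\le3$ give
$$Y\le gm-\frac{By}2+\frac{Am+\nu}\beta\le\Big(\frac{12}{\beta^2}-\frac B2\Big)y+\frac\nu\beta\le-16y+\frac\nu\beta.$$
This implies (11) too.

Next, (8) and (10) give $\|x-\sigma x^*\|\le\rho+m+1\le3m+\nu\le6y/\beta+\nu$. Since $0<y^*<y$, inequality (11) yields
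$$\|w-w^*\|\le(1+c)y+\nu\le\Big(1-\frac c2\Big)|Y|+\frac{4\nu}\beta=\Big(1-\frac c2\Big)|Y|+\frac{2c}3\,\sigma\nu.$$
For $c\le1/2$ we have $(1-c/2)^2+(2c/3)^2\le1$. By Cauchy–Schwarz, the right side is at most $\sqrt{Y^2+\sigma^2\nu^2}=\|\nabla f_v(w)\|$. ∎

The last lemma is the standard argument for hiding a small set from a local oracle (Nemirovsky and Yudin, 1983).

**Lemma 7.** *Let a randomized algorithm make at most $T$ queries, anywhere in $\mathbb R^d$, to a local oracle, and output $\hat w$. Then for some $v$,*
$$\Pr\big[\|\nabla f_v(\hat w)\|<g-\beta\big]\le(T+1)\beta^{d-2}.$$

**Proof.** Let $f_\circ$ be $f_v$ without the term $W$. It does not depend on $v$, and (8) gives $\partial_yf_\circ=gm-y\ge g-\beta$ everywhere. The two functions agree outside the closed set
$$C_v=\{(x,y):\|\sigma x-m(y)v\|\le y\}.$$

Draw $v$ uniformly from the unit sphere of $\mathbb R^{d-1}$. By (8), a fixed point $(x,y)$ lies in $C_v$ only if $v$ lies in the ball of radius $\beta$ around $\sigma x/m(y)$. The intersection of this ball with the unit ball is convex, so its surface area is at most that of a sphere of radius $\beta$. Hence the event has probability at most $\beta^{d-2}$.

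Fix the algorithm's random choices and run it on $f_\circ$. This determines at most $T+1$ points, including the output, independently of $v$. With probability at least $1-(T+1)\beta^{d-2}$, none of them lies in $C_v$. In that case the run on $f_v$ is identical, and $\|\nabla f_v(\hat w)\|\ge g-\beta$. Averaging over the random choices gives the required $v$. ∎

### 5.2 The threshold

Call $f$ *regular* if (2) holds on all of $\mathbb R^d$ and, near $w^*$, the function is a nondegenerate quadratic with exactly one negative eigenvalue. Every $f_v$ is regular, by Lemmas 4 and 6.

**Theorem 8.** *Let $0<\theta<1$, $d\ge3$ and $\kappa\ge(15/\theta)^4$. Consider a randomized algorithm that makes at most $T$ queries to a local oracle. Suppose that on every regular $f$ satisfying Assumptions 1 and 2($\theta$), it achieves*
$$\|\nabla f(\hat w)\|\le\frac{1-\theta}2\,\|\nabla f(w_0)\|$$
*with probability at least $1/2$. Then*
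$$T+1\ge\frac12\Big(\frac{\kappa^{1/4}}{15}\Big)^{d-2}.$$
*Conversely, $1+\big(6\kappa/(1-\theta)\big)^d$ gradient queries suffice deterministically.*

**Proof.** Take $c=1/2$, so that $g=3$ and $H=\{y\le\beta/2\}$. Take $\beta=15\kappa^{-1/4}\le\theta$. By Lemma 4, the smoothness constant is at most $48384\beta^{-4}\le\kappa$.

Start at $w_0=(0,-D)$, where $D=(3\theta-\beta/2)/(1-\theta)>0$. Then
$$\Delta=3+D\le\frac3{1-\theta},\qquad\theta\Delta=D+\frac\beta2,\qquad\|w_0-w^*\|<D+\frac\beta4<\theta\Delta.$$
Every $(x,y)\in E_\theta$ satisfies $(y+D)+(y-y^*)\le D+\beta/2$. Hence $y\le\beta/4+y^*/2\le\beta/2$, so $E_\theta\subseteq H$. Assumption 2($\theta$) now follows from Lemma 5.

The target gradient norm is at most $3/2<g-\beta$. Lemma 7 gives $(T+1)\beta^{d-2}\ge1/2$, which is the lower bound.

For the converse, put $\epsilon=(1-\theta)/2$. The ball of radius $\Delta$ around $w_0$ contains $w^*$, and it has an $(\epsilon\Delta/\kappa)$-net of at most $(3\kappa/\epsilon)^d$ points. By smoothness, one of these points has gradient norm at most $\epsilon\mu\Delta$. ∎

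In that proof, $w^*$ lies near the boundary of $H$ compared with its distance from $w_0$. The difficulty persists when both points lie deep inside the region of expansion.

**Corollary 9.** *Let $0<\theta<\beta<1$ and $R\ge1$. There is a $\kappa$, depending only on $\theta,\beta,R$, such that the following holds for all $d\ge3$. Consider regular functions satisfying Assumption 1 for which (3) holds on the ball of radius $\theta\Delta/2$ around $w_0$, and*
$$\theta\Delta/2\ge R\,\|w_0-w^*\|.$$
*A randomized algorithm that halves the gradient norm with probability at least $1/2$ on all such functions needs at least $\frac12\beta^{-(d-2)}-1$ queries to a local oracle.*

**Proof.** Take $c=\min\{(\beta-\theta)/2,\ \theta/R\}$, $\kappa=6048c^{-3}\beta^{-4}$ and $w_0=0$. Then $\Delta=g$, and the ball has radius $\theta(1+c)\le(1-c)\beta$, so it lies in $H$. By Lemma 4, $R\|w^*\|<Rc/2\le\theta\Delta/2$. Since $g/2<g-\beta$, Lemma 7 applies. ∎

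The radius $\Delta/2$ is sharp. By the triangle inequality, $E_\theta$ lies in the ball of radius $(\theta\Delta+\|w_0-w^*\|)/2$ around $w_0$. So Theorem 2 applies whenever (3) holds on a ball around $w_0$ that contains $w^*$ and has radius greater than $(\Delta+\|w_0-w^*\|)/2$.

## 6 Conclusion

For finding stationary points, the expansion inequality stated for QESGD can replace convexity, provided that it holds on $E_\theta$ for some $\theta>1$. For every $\theta<1$, the problem takes exponentially many queries in $d$ once $\kappa$ is large, even when the centering radius is valid everywhere. The case $\theta=1$ remains open, as does the optimal power of $\kappa$, between one and two, for $\theta>1$.
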